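# Strong global convergence for tame symmetric cone programming with no multiplier safeguard near the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Augmented Lagrangian methods generate complementary approximate KKT (CAKKT) sequences, without constraint qualifications, when the infeasibility measure satisfies a Łojasiewicz inequality and the multiplier estimates are confined to a compact set. For symmetric cones this was proved, in the form of the Split-CAKKT condition, by Andreani, Haeser, Ramos, Santos, Secchin and Serranoni. We show that the confinement is unnecessary near the feasible set when the constraints are tame, for instance analytic. The estimates may be arbitrary vectors of size $o(\sqrt\rho)$, where $\rho$ is the penalty parameter, and the usual update may be used without any bound at the nearly feasible iterates in a compact set. Every feasible limit point then satisfies a condition strictly stronger than Split-CAKKT. This covers the bounded, asymptotically feasible runs of the classical method of multipliers. We obtain the same conclusion for all bounded runs under the update rules of Conn, Gould and Toint. The main tool is an angular form of the Łojasiewicz inequality. Examples show that $o(\sqrt\rho)$ cannot be relaxed to $O(\sqrt\rho)$, that the usual Łojasiewicz inequality does not suffice for the classical method, and that near feasibility cannot be dropped.

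**Key words:** Nonlinear symmetric cone optimization, sequential optimality conditions, method of multipliers, Łojasiewicz inequality, global convergence.

## 1 Introduction

Symmetric cones are the cones of squares of Euclidean Jordan algebras [15]. They include the nonnegative orthant, the second-order cone, the positive semidefinite cone and their products, so a convergence theorem in this setting applies at once to the main classes of nonlinear conic problems.

On degenerate problems a minimizer may have no Lagrange multiplier, and the dual sequence of an algorithm may diverge. Limit points are then assessed through sequential optimality conditions, whose strength depends largely on how they measure complementarity. The CAKKT condition of [8] asks that the product of each multiplier with its constraint value tend to zero. It was carried to conic problems in [2, 3, 4]. For general symmetric cones, Andreani, Haeser, Ramos, Santos, Secchin and Serranoni [7] introduced the Split-CAKKT condition. Their main result [7, Theorem 4.2] is that a feasible limit point of the augmented Lagrangian method satisfies this condition whenever a generalized Łojasiewicz inequality holds there.

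These results concern the *safeguarded* method of [1], whose multiplier estimates stay in a compact set fixed beforehand. So do the refinements for nonlinear programming in [5, 9], and the recent results under an error bound or a Polyak–Łojasiewicz condition in [6, 18]. The safeguard is a real restriction, because it overrides the multiplier update whenever the multipliers diverge.

Less is known about methods with unbounded estimates. The classical method of Hestenes, Powell and Rockafellar [17, 22, 23] can behave badly on nonconvex problems [19], and its analysis in [11] uses a constraint qualification. So does the analysis of the conditional updates of Conn, Gould and Toint [12]. Elastic safeguards, which grow more slowly than $\sqrt\rho$, were proposed in [13] and shown in [10] to yield approximate KKT (AKKT) points, a weaker conclusion than CAKKT. To our knowledge, CAKKT has not been established without a constraint qualification for any of these three methods, even in nonlinear programming.

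In this work we establish it for tame constraints, and in a stronger form. The usual Łojasiewicz inequality controls only multipliers that are parallel to the constraint violation, which is enough when the estimates are bounded. We prove an inequality that controls all multipliers making a uniformly acute angle with the violation. It implies that, near the feasible set, a large update is almost orthogonal to the new multiplier and barely increases its norm. The penalty parameter then outgrows the squared norm of the multiplier, so the method safeguards itself.

The paper is organized as follows. Section 2 collects the tools, and Section 3 introduces the optimality condition. Section 4 contains the angular inequality and the main theorem. Section 5 treats the rules of Conn, Gould and Toint. Section 6 tests the hypotheses on three examples, and Section 7 concludes.

**Summary of contributions:**

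- We prove an *angular Łojasiewicz inequality* for continuously differentiable constraints that are definable in an o-minimal structure (Theorem 4.1).
- Under this inequality, we extend [7, Theorem 4.2] to unbounded multiplier estimates (Theorem 4.2). Growth beyond a radius $o(\sqrt\rho)$ is required to take place in a compact set and near feasibility. The conclusion is the *norm-CAKKT* condition, which is strictly stronger than Split-CAKKT. For bounded estimates, the hypothesis of [7] is all that is needed.
- For tame constraints, we deduce norm-CAKKT for bounded, asymptotically feasible runs of the classical method (Corollary 4.1). We also prove it at every feasible limit point of a bounded run under the rules of [12] (Theorem 5.1).
- We show that three natural relaxations of the hypotheses make even the CAKKT conclusion false (Section 6).

**Notation:** All spaces are finite-dimensional and Euclidean. The adjoint of the derivative $DF(x)$ is $DF(x)^T$, and $\bullet$ is the Hadamard product. For a nonempty closed convex set $C$, we write $\Pi_C$ for the projection onto $C$ and $\mathcal N_C(z)=\{y:\langle y,z'-z\rangle\le0\ \forall z'\in C\}$ for the normal cone at $z\in C$.

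## 2 Preliminaries

Let $\mathcal V$ be a Euclidean Jordan algebra with product $\circ$, and let $\mathcal K=\{u\circ u:u\in\mathcal V\}$. The cone $\mathcal K$ is closed, convex and self-dual, and $u=\Pi_{\mathcal K}(u)+\Pi_{-\mathcal K}(u)$ for every $u$. If $u,w\in\mathcal K$ and $\langle u,w\rangle=0$, then $u\circ w=0$; see [15] and [7, Section 2]. By bilinearity, there is $c_{\mathcal V}$ such that $\|u\circ w\|\le c_{\mathcal V}\|u\|\|w\|$ for all $u,w\in\mathcal V$.

For a nonempty closed convex set $C$, the maps $\Pi_C$ and $I-\Pi_C$ are nonexpansive. The latter is the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$, and $u-\Pi_C(u)\in\mathcal N_C(\Pi_C(u))$.

We use the following facts about sets and maps definable in an o-minimal structure on the real field [14].

- **(O1)** Semialgebraic sets are definable. So are sets described by first-order formulas in definable sets, and derivatives of differentiable definable maps.
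- **(O2)** A definable function on $(0,1)$ is, on some interval $(0,t_0)$, of class $C^1$ and either constant or strictly monotone.
- **(O3)** If $S$ is definable and $p\in\operatorname{cl}(S)\setminus S$, there is a definable curve $(0,1)\to S$ tending to $p$ as $t\downarrow0$.

The cone $\mathcal K$ is a polynomial image of $\mathcal V$, so it is semialgebraic.

**Definition 2.1.** *A map is* tame *at $\bar x$ if its restriction to some open ball centered at $\bar x$ is definable in some o-minimal structure.*

Semialgebraic maps are tame, and so are maps that are analytic near $\bar x$ [14].

Finally, fix $\tau>1$ and consider positive numbers $\rho_k$ such that, for each $k$, either $\rho_{k+1}=\rho_k$ or $\rho_{k+1}\ge\tau\rho_k$. Such a sequence is eventually constant or tends to infinity. In the second case the indices split into finite *phases*, the maximal intervals $\{s,\dots,m\}$ on which $\rho_k$ is constant.

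**Lemma 2.1.** *Let $\{\rho_k\}$ be as above with $\rho_k\to\infty$. Let $a_k\ge0$ and $0<\Gamma<\sqrt\tau$, and let $B\ge0$ be a function with $\bar B:=\limsup_{\rho\to\infty}B(\rho)<\infty$. Suppose that every sufficiently late phase $\{s,\dots,m\}$, with value $\rho$, satisfies*
$$a_k\le\Gamma\big(a_s+B(\rho)\sqrt\rho\big)\qquad\text{for } s\le k\le m+1 .$$
*Then $\limsup_k a_k/\sqrt{\rho_k}\le\Gamma\bar B/(1-\Gamma/\sqrt\tau)$.*

*Proof.* Let $A_j$ and $B_j$ be the values of $a_s/\sqrt\rho$ and $B(\rho)$ in the $j$-th phase, and put $\kappa=\Gamma/\sqrt\tau<1$. Taking $k=m+1$ gives $A_{j+1}\le\kappa(A_j+B_j)$ for large $j$. Hence $\limsup_j(A_j+B_j)\le\bar B/(1-\kappa)$. Within a late phase $j$ we have $a_k/\sqrt{\rho_k}\le\Gamma(A_j+B_j)$. ∎

## 3 Optimality conditions

We consider the problem
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in\mathcal K,\quad h(x)=0,\tag{NSCP}$$
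where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^\ell$ and $G:\mathbb R^n\to\mathcal V$ are continuously differentiable. Nothing more will be assumed about $f$. Put
$$F=(h,G),\quad C=\{0\}\times\mathcal K,\quad\Omega=F^{-1}(C),\quad d(x)=\operatorname{dist}(F(x),C),\quad\Psi=\tfrac12d^2 .$$

We call $(x,z,y)$ a *normal triple* if $z\in C$ and $y\in\mathcal N_C(z)$. Its *residual* is $v=F(x)-z$, and clearly $d(x)\le\|v\|$. Writing $z=(0,Z)$ and $y=(\lambda,-\sigma)$, the triple is normal exactly when $Z,\sigma\in\mathcal K$ and $\langle\sigma,Z\rangle=0$. The gradient of the Lagrangian is
$$\nabla f(x)+DF(x)^Ty=\nabla f(x)+Dh(x)^T\lambda-DG(x)^T\sigma .$$

**Definition 3.1** ([3, 7]). *Let $\bar x\in\Omega$. Suppose that $x^k\to\bar x$ and $y^k=(\lambda^k,-\sigma^k)$, with $\sigma^k\in\mathcal K$, satisfy $\lambda^k\bullet h(x^k)\to0$ and*
$$\nabla f(x^k)+DF(x^k)^Ty^k\to0.\tag{1}$$
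*The point $\bar x$ satisfies* CAKKT *if the sequences can be chosen with $\sigma^k\circ G(x^k)\to0$. It satisfies* Split-CAKKT *if they can be chosen with $\sigma^k\circ\Pi_{\mathcal K}(G(x^k))\to0$ and $\sigma^k\circ\Pi_{-\mathcal K}(G(x^k))\to0$.*

Split-CAKKT implies CAKKT, by adding the two limits. The next condition pairs every multiplier with every residual, and not only with its own.

**Definition 3.2.** *A point $\bar x\in\Omega$ satisfies the* norm-CAKKT *condition if there are normal triples $(x^k,z^k,y^k)$, with residuals $v^k$, such that $x^k\to\bar x$, (1) holds, and*
$$\|y^k\|\,\|v^k\|\to0.\tag{2}$$

**Proposition 3.1.** *Norm-CAKKT implies Split-CAKKT, with the same sequences $\{x^k\}$ and $\{y^k\}$. There are Split-CAKKT points that are not norm-CAKKT.*

*Proof.* We omit the index $k$ and the argument $x^k$. First, $\|\lambda\bullet h\|\le\|y\|\|v\|$. Since $\sigma\circ Z=0$ and $Z=\Pi_{\mathcal K}(Z)$,
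$$\|\sigma\circ\Pi_{\mathcal K}(G)\|=\|\sigma\circ(\Pi_{\mathcal K}(G)-\Pi_{\mathcal K}(Z))\|\le c_{\mathcal V}\|y\|\|v\| .$$
Also $\|\Pi_{-\mathcal K}(G)\|=\operatorname{dist}(G,\mathcal K)\le\|v\|$, so the same bound holds for $\|\sigma\circ\Pi_{-\mathcal K}(G)\|$.

For the second claim, take $f(x)=x_2$ and $h(x)=(x_1,x_1x_2)$, with no conic constraint. The origin is Split-CAKKT, with $x^k=(1/k,0)$ and $\lambda^k=(0,-k)$. However, (1) forces $\lambda_2^kx_1^k\to-1$ along any sequence, and $\|\lambda^k\|\|h(x^k)\|\ge|\lambda^k_2x^k_1|$. So (2) is impossible. ∎

Necessity of the new condition follows from the penalty argument of [7, Theorem 3.1].

**Theorem 3.1.** *Every local minimizer $\bar x$ of* (NSCP) *satisfies norm-CAKKT.*

*Proof.* Take a closed ball centered at $\bar x$ on whose feasible part $\bar x$ minimizes $f$. Let $x^k$ minimize $f(x)+\frac12\|x-\bar x\|^2+k\Psi(x)$ over this ball. Then
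$$f(x^k)+\tfrac12\|x^k-\bar x\|^2+k\Psi(x^k)\le f(\bar x).$$
Hence every limit point of $\{x^k\}$ is feasible and equal to $\bar x$, and $k\Psi(x^k)\to0$. Put $z^k=\Pi_C(F(x^k))$ and $y^k=kv^k$. For large $k$ the point $x^k$ is interior to the ball, and its stationarity gives (1). Finally, $\|y^k\|\|v^k\|=2k\Psi(x^k)\to0$. ∎

## 4 Global convergence of an augmented Lagrangian method with unbounded estimates

In our notation, the augmented Lagrangian function of [7] is
$$L_\rho(x,\hat y)=f(x)+\frac\rho2\operatorname{dist}\Big(F(x)+\frac{\hat y}\rho,\,C\Big)^2 .$$

---

**Algorithm 1** Augmented Lagrangian with unbounded estimates

**Inputs:** tolerances $\omega_k\ge0$ with $\omega_k\to0$; parameters $\tau>1$, $\theta\in(0,1)$ and $\rho_0>0$; an estimate $\hat y^0$; a function $R:(0,\infty)\to[0,\infty)$ with $R(\rho)/\sqrt\rho\to0$ as $\rho\to\infty$.

For $k=0,1,2,\dots$:

1. Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\hat y^k)\|\le\omega_k$.
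2. Set $z^k=\Pi_C(F(x^k)+\hat y^k/\rho_k)$, $v^k=F(x^k)-z^k$ and $y^k=\hat y^k+\rho_kv^k$.
3. Choose $\hat y^{k+1}$ with $\|\hat y^{k+1}\|\le\max\{\|y^k\|,\|\hat y^k\|,R(\rho_k)\}$.
4. If $\|v^k\|\le\theta\|v^{k-1}\|$, set $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge\tau\rho_k$. For $k=0$ either choice is allowed.

---

We call iteration $k$ *expanding* if $\|\hat y^{k+1}\|>\max\{\|\hat y^k\|,R(\rho_k)\}$. Three instances should be kept in mind.

- The safeguarded method [7, Algorithm 1] corresponds to a constant $R$ and has no expanding iterations. Its vector $V^k$ has the same norm as $v^k$.
- The elastic safeguards of [10, 13] correspond to $R(\rho)=c\rho^\gamma$ with $\gamma<1/2$, again with no expanding iterations.
- The *classical method* takes $\hat y^{k+1}=y^k$ at every iteration, and $R=0$.

Steps 1 and 2 give $y^k=\rho_k(I-\Pi_C)(F(x^k)+\hat y^k/\rho_k)$. Thus $(x^k,z^k,y^k)$ is a normal triple, and
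$$\|\nabla f(x^k)+DF(x^k)^Ty^k\|\le\omega_k,\qquad d(x^k)\le\|v^k\|\le\frac{\|y^k\|+\|\hat y^k\|}{\rho_k}.\tag{3}$$
In particular, (1) always holds, and only (2) is at stake.

We use two assumptions at a feasible point $\bar x$. The first is the generalized Łojasiewicz inequality of [8] and [7, Assumption 4.1], written in an equivalent form.

**Assumption 4.1.** *For every $\varepsilon>0$, we have $\Psi(x)\le\varepsilon\|\nabla\Psi(x)\|$ for all $x$ near $\bar x$.*

**Assumption 4.2** (angular Łojasiewicz inequality). *For every $\varepsilon>0$ there is an open neighborhood $U$ of $\bar x$ such that every normal triple $(x,z,y)$ with $x\in U$ satisfies*
$$\langle y,v\rangle\le\varepsilon\big(\|y\|\|v\|+\|DF(x)^Ty\|\big).\tag{$A_\varepsilon$}$$

The choice $z=\Pi_C(F(x))$ and $y=v$ turns $(A_\varepsilon)$ into $2(1-\varepsilon)\Psi\le\varepsilon\|\nabla\Psi\|$. So Assumption 4.2 implies Assumption 4.1.

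The next theorem shows that Assumption 4.2 holds however degenerate tame constraints may be. The idea of contradicting the finite length of a bounded definable curve comes from Kurdyka's proof of his gradient inequality [20].

**Theorem 4.1.** *Assumption 4.2 holds at $\bar x\in\Omega$ in each of the following cases:*

*(i) $F$ is tame at $\bar x$;*

*(ii) there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\,d(x)$ for all $x$ near $\bar x$.*

*Proof.* (i) Suppose that the assumption fails for some $\varepsilon>0$. Let $S$ be the set of normal triples that violate $(A_\varepsilon)$ and have $\|y\|=1$ and $x$ in the ball of Definition 2.1. This set is definable by (O1). On $S$ we have
$$\varepsilon\|v\|<\langle y,v\rangle\le\|v\|,\qquad\varepsilon\|DF(x)^Ty\|<\|v\| .\tag{4}$$
Since $(A_\varepsilon)$ is positively homogeneous in $y$, there are triples $(x_j,z_j,y_j)\in S$ with $x_j\to\bar x$. As $F(\bar x)\in C$, we have $\langle y_j,F(\bar x)-z_j\rangle\le0$. Therefore
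$$\varepsilon\|v_j\|<\langle y_j,v_j\rangle\le\|F(x_j)-F(\bar x)\|\to0 .$$
So some point $(\bar x,F(\bar x),\bar y)$ lies in $\operatorname{cl}(S)$. It is not in $S$, because its residual vanishes.

By (O3), there is a definable curve $(x(t),z(t),y(t))$ in $S$ tending to this point as $t\downarrow0$. Its residual $v(t)$ is nonzero and tends to zero. By (O2) we may reparametrize the curve so that $\|v(t)\|=t$. After shrinking the interval, we may also assume that the curve is $C^1$ and that the coordinates of $x(t)$ and $v'(t)$ are monotone.

Each coordinate of $v'(t)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, the corresponding coordinate of $v(t)/t$ has the same limit, which is therefore finite. Hence $v'(t)$ and $v(t)/t$ converge to a common vector $u$. By (4), $\langle\bar y,u\rangle\ge\varepsilon$.

For fixed $t$, the function $s\mapsto\langle y(t),z(s)\rangle$ is maximal at $s=t$, because $y(t)\in\mathcal N_C(z(t))$. So $\langle y(t),z'(t)\rangle=0$. Using (4) again, for small $t$ we obtain
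$$\frac\varepsilon2\le\langle y(t),v'(t)\rangle=\langle DF(x(t))^Ty(t),x'(t)\rangle\le\frac t\varepsilon\,\|x'(t)\| .$$
Thus $\|x'(t)\|$ is not integrable at $0$. This is impossible, since the coordinates of $x(t)$ are monotone and bounded.

(ii) Let $(x,z,y)$ be a normal triple with $x$ near $\bar x$, and let $p$ be a point of $\Omega$ nearest to $x$. Then $\|x-p\|\le\min\{\|x-\bar x\|,\kappa\|v\|\}$. Since $F$ is $C^1$,
$$\|F(x)-F(p)-DF(x)(x-p)\|\le r(x)\|x-p\|,$$
where $r(x)\to0$ as $x\to\bar x$. As $\langle y,F(p)-z\rangle\le0$, we get
$$\langle y,v\rangle\le\langle y,F(x)-F(p)\rangle\le\|x-\bar x\|\,\|DF(x)^Ty\|+\kappa\,r(x)\|y\|\|v\| .\qquad∎$$

The inequality is uniform on compact sets. For a compact set $X$ and $\delta>0$, write $X_\delta=\{x\in X:d(x)\le\delta\}$.

**Lemma 4.1.** *Let $X$ be compact, and let Assumption 4.2 hold at every point of $X\cap\Omega$. For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $(A_\varepsilon)$ holds for all normal triples with $x\in X_{\delta(\varepsilon)}$.*

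*Proof.* Let $W$ be the union of the neighborhoods given by Assumption 4.2 at the points of $X\cap\Omega$. The function $d$ is continuous and positive on the compact set $X\setminus W$. Take $\delta(\varepsilon)$ smaller than its minimum there, or arbitrary if $X\setminus W$ is empty. ∎

We now estimate the effect of a single update. For $\varepsilon\in(0,1)$, put $q_\varepsilon=(1-\varepsilon^2)^{-1/2}$.

**Lemma 4.2.** *Let $(x^k,z^k,y^k)$ be given by Step 2. If it satisfies $(A_\varepsilon)$ with $\varepsilon\in(0,1)$, and $\|DF(x^k)^Ty^k\|\le M$, then*
$$\|y^k\|\le q_\varepsilon\big(\|\hat y^k\|+\sqrt{2\varepsilon M\rho_k}\big).$$

*Proof.* Omitting the index and using $\hat y=y-\rho v$,
$$\|\hat y\|^2\ge\|y\|^2-2\varepsilon\rho\|y\|\|v\|+\rho^2\|v\|^2-2\varepsilon M\rho\ge(1-\varepsilon^2)\|y\|^2-2\varepsilon M\rho .\qquad∎$$

The next lemma reduces complementarity to a growth condition on the estimates. The same growth condition is used in [10, 13] for other purposes. In the case of bounded estimates, the key limit $\rho_k\Psi(x^k)\to0$ is known [4, 8], and we repeat its short proof.

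**Lemma 4.3.** *Suppose that Steps 1 and 2 hold for all $k$, with $\rho_k\to\infty$ and $\|\hat y^k\|^2/\rho_k\to0$. Let $x^k\to\bar x$ along a subsequence. Then $\nabla\Psi(\bar x)=0$. If $\bar x$ is feasible, then (2) holds along the subsequence in each of the following cases:*

*(a) Assumption 4.2 holds at $\bar x$;*

*(b) Assumption 4.1 holds at $\bar x$ and $\{\hat y^k\}$ is bounded.*

*Proof.* All limits are taken along the subsequence. By (3), $\|DF(x^k)^Ty^k\|\le M$ for some $M$. Since $I-\Pi_C$ is nonexpansive, $y^k$ differs from $\rho_k(I-\Pi_C)(F(x^k))$ by at most $\|\hat y^k\|$. Hence
$$\rho_k\|\nabla\Psi(x^k)\|\le M+\|DF(x^k)\|\|\hat y^k\|,\qquad\|y^k\|\le\|\hat y^k\|+\rho_kd(x^k).\tag{5}$$
The first inequality gives $\nabla\Psi(\bar x)=0$.

By (3), $\|y^k\|\|v^k\|\le\|y^k\|(\|y^k\|+\|\hat y^k\|)/\rho_k$. So it suffices to prove that $\|y^k\|/\sqrt{\rho_k}\to0$.

In case (a), Lemma 4.2 gives $\limsup\|y^k\|/\sqrt{\rho_k}\le q_\varepsilon\sqrt{2\varepsilon M}$ for every $\varepsilon\in(0,1)$, and we let $\varepsilon\downarrow0$.

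In case (b), $\rho_k\|\nabla\Psi(x^k)\|$ is bounded by (5), so Assumption 4.1 gives $\rho_kd(x^k)^2\to0$. The second inequality in (5) finishes the proof. ∎

It remains to show that the growth condition holds by itself. Lemma 4.2 cannot simply be iterated, because a phase may contain arbitrarily many iterations. We apply it a fixed number of times per phase, and control the other updates through the test in Step 4.

**Lemma 4.4.** *Consider a run of Algorithm 1 with $\rho_k\to\infty$. Let $q\ge1$ and an integer $N\ge1$ satisfy*
$$\Gamma:=q^{N+1}+\frac{2q^2\theta^N}{1-\theta}<\sqrt\tau.\tag{6}$$
*Suppose that, for some $b\ge0$, all sufficiently late expanding iterations satisfy $\|y^k\|\le q(\|\hat y^k\|+b\sqrt{\rho_k})$. Then*
$$\limsup_k\frac{\|\hat y^k\|}{\sqrt{\rho_k}}\le\frac{(N+1)\Gamma}{1-\Gamma/\sqrt\tau}\;b .$$

*Proof.* Fix a late phase $\{s,\dots,m\}$ with value $\rho$. Put $t=b\sqrt\rho$, and $w_k=\max\{\|\hat y^k\|,R(\rho)\}$ for $s\le k\le m+1$.

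Let $s\le k\le m$. If $k$ is not expanding, then $w_{k+1}\le w_k$. If it is expanding, Step 3 gives $w_{k+1}\le\|y^k\|$. In both cases,
$$w_{k+1}\le q(w_k+t)\qquad\text{and}\qquad w_{k+1}\le w_k+\rho\|v^k\| .\tag{7}$$
We claim that
$$w_k\le\Gamma\big(w_s+(N+1)t\big)\qquad\text{for }s\le k\le m+1.\tag{8}$$

This is clear if the phase has no expanding iteration. Otherwise let $p$ be the first one. Then $w_k\le w_s$ for $s\le k\le p$, and
$$\rho\|v^p\|\le\|y^p\|+\|\hat y^p\|\le2q(w_s+t).$$
For $p\le k<m$ we have $\rho_{k+1}=\rho_k$, so the test in Step 4 holds at $k$. Consequently $\|v^k\|\le\theta^{k-p}\|v^p\|$ for these indices.

Apply the first inequality of (7) to the iterations $k<m$ with $p\le k<p+N$, and the second to those with $p+N\le k<m$. For $s\le k\le m$ this gives
$$w_k\le W:=q^N(w_s+Nt)+\frac{2q\theta^N}{1-\theta}(w_s+t).$$
At the last iteration $m$ we use the first inequality of (7) once more, and get $w_{m+1}\le q(W+t)$. Since $W\le q(W+t)\le\Gamma(w_s+(N+1)t)$, the claim follows.

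As $w_s\le\|\hat y^s\|+R(\rho)$, inequality (8) allows us to apply Lemma 2.1 with $a_k=\|\hat y^k\|$ and $B(\rho)=R(\rho)/\sqrt\rho+(N+1)b$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $X$ be a compact set, possibly empty, such that Assumption 4.2 holds at every point of $X\cap\Omega$. There is $\delta>0$, depending only on $X$, the constraints, $\tau$ and $\theta$, with the following property. If a run of Algorithm 1 has $x^k\in X_\delta$ at all but finitely many expanding iterations, then:*

*(i) either $\{\rho_k\}$ and $\{y^k\}$ are bounded and $v^k\to0$, or $\rho_k\to\infty$ and $\|\hat y^k\|^2/\rho_k\to0$;*

*(ii) every limit point of $\{x^k\}$ is stationary for $\Psi$, and $d(x^k)\to0$ along any subsequence contained in $X_\delta$;*

*(iii) every feasible limit point $\bar x$ at which Assumption 4.2 holds is norm-CAKKT, and (1) and (2) hold along every subsequence with $x^k\to\bar x$;*

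*(iv) if $\{\hat y^k\}$ is bounded, Assumption 4.1 may replace Assumption 4.2 in (iii).*

*Proof.* Choose $N$ such that (6) holds with $q=1$. Then choose $\varepsilon_*\in(0,1)$ so small that (6) still holds with $q=q_{\varepsilon_*}$. Let $\delta=\delta(\varepsilon_*)$ be given by Lemma 4.1. We distinguish two cases.

1. Suppose that $\{\rho_k\}$ is bounded. Then $\rho_k$ is eventually equal to some $\rho$, and the test in Step 4 eventually holds. Hence $\sum_k\|v^k\|<\infty$. By Steps 2 and 3, the numbers $w_k=\max\{\|\hat y^k\|,R(\rho)\}$ eventually satisfy $w_{k+1}\le w_k+\rho\|v^k\|$. So $\{\hat y^k\}$ and $\{y^k\}$ are bounded. Therefore $d(x^k)\to0$, and (1) and (2) hold along the whole sequence. All the assertions follow.

2. Suppose that $\rho_k\to\infty$. By (3), there is $M$ such that $\|DF(x^k)^Ty^k\|\le M$ whenever $x^k\in X$. By Lemmas 4.1 and 4.2,
$$\|y^k\|\le q\big(\|\hat y^k\|+\sqrt{2\varepsilon_*M\rho_k}\big)\qquad\text{whenever }x^k\in X_\delta.\tag{9}$$
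Lemma 4.4 gives $\|\hat y^k\|=O(\sqrt{\rho_k})$. Inserting this in (9) and (3), we find that $d(x^k)=O(\rho_k^{-1/2})$ for the iterates in $X_\delta$.

   Now fix any $\varepsilon\in(0,\varepsilon_*]$. By what we just proved, all sufficiently late expanding iterates lie in $X_{\delta(\varepsilon)}$. Since $q_\varepsilon\le q$, Lemmas 4.1 and 4.2 show that Lemma 4.4 applies with the same $q$ and $N$, and with $b=\sqrt{2\varepsilon M}$. Letting $\varepsilon\downarrow0$ gives $\|\hat y^k\|^2/\rho_k\to0$. The remaining assertions follow from Lemma 4.3. ∎

With $X=\emptyset$ and $R$ constant, item (iv) and Proposition 3.1 recover [7, Theorem 4.2], under the same hypothesis and with a stronger conclusion. With $X=\emptyset$ and $R(\rho)=c\rho^\gamma$, $\gamma<1/2$, item (iii) shows that elastic safeguards yield norm-CAKKT at every feasible limit point where $F$ is tame. For the method with no safeguard at all, we obtain the following.

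**Corollary 4.1.** *Let $X$ be compact, and let $F$ be tame at every point of $X\cap\Omega$. Let $\delta$ be as in Theorem 4.2. Every run of the classical method with iterates in $X$ satisfies exactly one of the following:*

*(a) $d(x^k)>\delta$ for infinitely many $k$;*

*(b) $d(x^k)\to0$ and $\|y^k\|\|v^k\|\to0$, so that every limit point is feasible and norm-CAKKT.*

*Alternative (b) holds if all limit points are feasible. It also holds if $L_{\rho_k}(x^k,\hat y^k)\le L_{\rho_k}(x^\circ,\hat y^k)$ for all $k$ and some fixed $x^\circ\in\Omega$.*

*Proof.* If (a) fails, Theorems 4.1 and 4.2 apply, and $d(x^k)\to0$ by item (ii). Every subsequence then has a further subsequence converging to a point of $X\cap\Omega$, along which (2) holds by item (iii). This proves (b). If all limit points are feasible, then (a) fails by compactness.

For the last assertion, note that
$$f(x^k)+\frac{\|y^k\|^2}{2\rho_k}=L_{\rho_k}(x^k,\hat y^k)\le L_{\rho_k}(x^\circ,\hat y^k)\le f(x^\circ)+\frac{\|\hat y^k\|^2}{2\rho_k}.$$
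Since $f$ is bounded on $X$, we get $\|y^k\|\le\|\hat y^k\|+b\sqrt{\rho_k}$ for some constant $b$. If $\rho_k\to\infty$, Lemma 4.4 with $q=1$ and $N$ large, together with (3), gives $d(x^k)\to0$. If $\{\rho_k\}$ is bounded, the same follows from Step 4. Thus (a) fails. ∎

Comparison with a known feasible point is a device used in [21, 16]. It can be enforced by starting a descent method at the better of $x^{k-1}$ and $x^\circ$.

## 5 Global convergence of a method with conditional multiplier updates

The hypothesis on expanding iterations can be built into the algorithm. Fix any sequence $\eta_k\to0$. In Algorithm 1, take $\hat y^{k+1}=y^k$ when $d(x^k)\le\eta_k$, and $\hat y^{k+1}=\hat y^k$ otherwise. For tame constraints, Theorem 4.2 then applies to every bounded run.

The rules of Conn, Gould and Toint [12], which underlie LANCELOT, are of this type but use a different penalty test. We state them for (NSCP).

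---

**Algorithm 2** Augmented Lagrangian with conditional updates

**Inputs:** tolerances $\omega_k\ge0$ with $\omega_k\to0$; parameters $\tau>1$, $\rho_0>1$ and $\alpha,\beta,\eta>0$; an estimate $\hat y^0$. Set $\eta_0=\eta\rho_0^{-\alpha}$.

For $k=0,1,2,\dots$:

1. Compute $x^k,z^k,v^k,y^k$ by Steps 1 and 2 of Algorithm 1.
2. If $\|v^k\|\le\eta_k$, set $\hat y^{k+1}=y^k$, $\rho_{k+1}=\rho_k$ and $\eta_{k+1}=\eta_k\rho_k^{-\beta}$.
3. Otherwise set $\hat y^{k+1}=\hat y^k$, choose $\rho_{k+1}\ge\tau\rho_k$, and set $\eta_{k+1}=\eta\rho_{k+1}^{-\alpha}$.

---

These rules were designed to give $\|\hat y^k\|/\rho_k\to0$ [12, Section 4]. For $\alpha<1$, summing the updates yields only $\|\hat y^k\|=O(\rho_k^{1-\alpha})$. When $\alpha\le1/2$, as in the customary choice $\alpha=0.1$, this is too weak for Lemma 4.3. The angular inequality supplies the missing bound.

**Theorem 5.1.** *Suppose that the iterates of Algorithm 2 lie in a compact set $X$, and that Assumption 4.2 holds at every point of $X\cap\Omega$. Then every limit point is stationary for $\Psi$, and every feasible limit point is norm-CAKKT.*

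*Proof.* If $\{\rho_k\}$ is bounded, Step 2 is eventually always taken. Then $\eta_k$ decays geometrically, so $\sum_k\|v^k\|<\infty$ and $\{y^k\}$ converges. The assertions follow from (3).

Let $\rho_k\to\infty$. By Lemma 4.3, it suffices to prove that $\|\hat y^k\|^2/\rho_k\to0$. Let $M$ bound $\|DF(x^k)^Ty^k\|$ for all $k$, and fix an integer $N\ge1/\beta$. Take any $\varepsilon\in(0,1)$ with $q_\varepsilon^N\le\tau^{1/4}$.

In a phase $\{s,\dots,m\}$ with value $\rho$, the iterations $s\le k<m$ take Step 2 and satisfy
$$\|v^k\|\le\eta\rho^{-\alpha-\beta(k-s)} .$$
Iteration $m$ leaves the estimate unchanged. If the phase is late enough, then $\eta\rho^{-\alpha}\le\delta(\varepsilon)$, so Lemma 4.2 applies to every update in it. We use that lemma for the first $N$ updates, or for all of them if there are fewer. The remaining updates have total length at most
$$\sum_{j\ge N}\eta\rho^{1-\alpha-\beta j}\le\frac\eta{1-\rho_0^{-\beta}}=:c_0 .$$
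Consequently,
$$\|\hat y^k\|\le\tau^{1/4}\big(\|\hat y^s\|+N\sqrt{2\varepsilon M\rho}+c_0\big)\qquad\text{for }s\le k\le m+1 .$$
Lemma 2.1, with $\Gamma=\tau^{1/4}$, gives
$$\limsup_k\frac{\|\hat y^k\|}{\sqrt{\rho_k}}\le\frac{\tau^{1/4}N\sqrt{2\varepsilon M}}{1-\tau^{-1/4}} .$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 6 The strength of the convergence result

By Proposition 3.1, the norm-CAKKT points obtained above are KKT points under the Split-CAKKT-regularity condition of [7, Section 6], and in particular under Robinson's condition.

We now examine the hypotheses of Theorem 4.2. In each example below the subproblems are solved exactly ($\omega_k=0$), and a feasible limit point fails even CAKKT. That is, no choice of sequences certifies the condition at that point.

**Example 6.1** (the radius $o(\sqrt\rho)$ is sharp). Consider the following variant of an example from [8]:
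$$f(x)=\tfrac12x_2^2,\qquad h(x)=(x_1,x_1x_2).$$
For $a>0$, the feasible point $(0,a)$ is not CAKKT. Indeed, (1) forces $\lambda_2^kx_1^k\to-a$, and so $\lambda_2^kh_2(x^k)\to-a^2$.

Take $\tau=4$, $\theta=1/4$, $\rho_k=4^k$ and $t_k=\sqrt{a/\rho_k}$. Put
$$x^k=(t_k,a),\qquad y^k=(a^2,-a)/t_k,\qquad\hat y^k=y^k-\rho_kh(x^k).$$
Then $\nabla f(x^k)+Dh(x^k)^Ty^k=0$. The test in Step 4 always fails, because $\|v^k\|=\|v^{k-1}\|/2$. Since $y^k\perp h(x^k)$, we have $\|\hat y^k\|^2=2a(1+a^2)\rho_k$.

Given any $c>0$, choose $a$ with $8a(1+a^2)\le c^2$. We obtain a run with $R(\rho)=c\sqrt\rho$ that has no expanding iterations and converges to $(0,a)$. The data are polynomial.

**Example 6.2** (Assumption 4.1 does not suffice for the classical method). Identify $\mathbb R^2$ with $\mathbb C$ in the range of $h$, and let
$$f(x)=-x_2,\qquad h(x)=e^{x_2}x_1^3\,e^{i/x_1},\qquad h(0,x_2)=0 .$$
The map $h$ is $C^1$. The function $\Psi=\frac12x_1^6e^{2x_2}$ is analytic, and $\Psi=\frac16|x_1||\partial_1\Psi|$, so Assumption 4.1 holds at the origin. Since $\partial_2h=h$, condition (1) forces $\langle\lambda^k,h(x^k)\rangle\to1$. Hence the origin is not CAKKT.

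For $s>0$, put $x(s)=(1/s,0)$ and $y(s)=e^{is}(s^3+3is^2)$. At $x(s)$ we have $\partial_1h=e^{is}(3s^{-2}-is^{-1})$ and $\partial_2h=e^{is}s^{-3}$. It follows that $\nabla f+Dh^Ty(s)=0$ there.

Start with $s_0=100$, $\rho_0=s_0^6$ and $\hat y^0=y(s_0)-\rho_0h(x(s_0))$. Given $s_{k-1}\ge100$, the number $\mu=|y(s_{k-1})|$ lies in $[s_{k-1}^3,2s_{k-1}^3]$. On the interval $[2s_{k-1},2s_{k-1}+2\pi]$, the function $s\mapsto\operatorname{Im}(y(s_{k-1})e^{-is})$ takes both values $\pm\mu$, while $0<3s^2<\mu$. By the intermediate value theorem, there is $s_k\in[2s_{k-1},2.1\,s_{k-1}]$ with
$$\operatorname{Im}\big(y(s_{k-1})e^{-is_k}\big)=3s_k^2 .$$
Then $e^{-is_k}(y(s_k)-y(s_{k-1}))$ is real and differs from $s_k^3$ by at most $\mu\le s_k^3/4$. Therefore
$$y(s_k)=y(s_{k-1})+\rho_kh(x(s_k))\qquad\text{for some }\rho_k\in\big[\tfrac34s_k^6,\tfrac54s_k^6\big].$$
We have $\rho_k\ge2\rho_{k-1}$ and $\|v^k\|/\|v^{k-1}\|\ge2.1^{-3}>1/10$. So $x^k=x(s_k)$ is a run of the classical method with $\tau=2$ and $\theta=1/10$, and it converges to the origin.

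**Example 6.3** (near feasibility cannot be dropped). This example is in the spirit of [19]. Let $f(x)=x$, $\mathcal K=\mathbb R_+$ and $G=-g$, where $g(x)=x^3-3x+\frac32$. We run the classical method with $\tau=2$, $\theta=1/8$, $\rho_k=2^{k+1}$ and $\hat\sigma^0=0$.

Let $I_k=[-1,-0.9]$ for even $k$, and $I_k=[0.9,1]$ for odd $k$. On these intervals $g$ takes values in $[3.471,3.5]$ and $[-0.5,-0.471]$, respectively. We choose $x^k\in I_k$ inductively.

For even $k$ we have $\hat\sigma^k+\rho_kg\ge3\rho_k$ on $I_k$. For odd $k$ it follows that $\hat\sigma^k\ge\frac32\rho_k$, and so $\hat\sigma^k+\rho_kg\ge\rho_k$ on $I_k$. In both cases the derivative of the augmented Lagrangian on $I_k$ is $1+(\hat\sigma^k+\rho_kg)g'$. It equals $1$ at the endpoint $\pm1$, and it is at most $1-0.57\rho_k<0$ at the endpoint $\pm0.9$. Let $x^k\in I_k$ be one of its zeros.

As $\sigma^k>0$, we have $|v^k|=|g(x^k)|$. The test in Step 4 always fails, since $0.471/3.5>1/8$. Finally, $g'(x^k)=-1/\sigma^k\to0$, so the odd iterates converge to $1$. This point is strictly feasible and $f'(1)\ne0$, so it is not CAKKT. The run is bounded and the data are polynomial, but the even iterations are expanding and far from feasible.

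## 7 Final Remarks

For tame constraints, the strong complementarity of augmented Lagrangian sequences does not depend on a bound for the multiplier estimates. It is enough that growth beyond a radius $o(\sqrt\rho)$ occur only at nearly feasible points of a compact set. The price is the passage from the generalized Łojasiewicz inequality to its angular form. This costs nothing for analytic or definable constraints, and Example 6.2 shows that some strengthening is unavoidable for general $C^1$ constraints.

The proofs in Sections 4 and 5 use only that $C$ is closed and convex and, in Theorem 4.1(i), that it is definable in the same structure as $F$. The norm-CAKKT conclusions therefore hold for other convex constraint sets as well. We do not know whether Assumption 4.2 is the weakest condition under which Theorem 4.2 holds for every objective function.
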